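# Sampling Without Replacement Is Free Until the Dimension Exceeds the Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding an $\varepsilon$-stationary point of an average of $n$ smooth non-convex functions on $\mathbb R^d$ when the data are read in shuffled epochs. The best known bounds for shuffling methods, obtained with server stepsizes or variance reduction, are $O(n\varepsilon^{-2})$. Sampling with replacement achieves $O(n+\sqrt n\,\varepsilon^{-2})$. We show that the dimension decides whether this gap can be closed. First, we give a Random Reshuffling method with complexity $\tilde O(n+\sqrt{n+d}\,\varepsilon^{-2})$. It matches the with-replacement bound up to a constant whenever $d\le n/\log^3 n$. The method rests on a general reduction: one shuffled epoch can exactly simulate a procedure that samples with replacement, provided the procedure adds enough Gaussian noise. Second, we show that the term $\sqrt d$ is necessary. Up to logarithms, for $n\le d\le n^{6/5}$ and $\varepsilon^{-2}\le n^{7/5}$, every method that visits each function once per epoch has complexity $\Omega(\sqrt d\,\varepsilon^{-2})$, even if it chooses the order adaptively.

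## 1 Introduction

Training software reads data in epochs, and each example appears once per epoch. The fastest known methods for non-convex finite sums instead draw examples independently. Whether the first kind of access can be as good as the second is a basic question about the optimization methods used in practice.

### 1.1 Shuffling and server stepsizes

Malinovsky, Mishchenko and Richtárik (2022) combined Random Reshuffling (RR) with a server stepsize. Even on a single node, their method Nastya removes the $\varepsilon^{-3}$ term from the non-convex complexity of RR (Mishchenko et al., 2020). The resulting bound, $O(n\varepsilon^{-2})$, is that of gradient descent. Variance-reduced shuffling methods have the same bound (Malinovsky et al., 2023a; Medyakov et al., 2026). On the other side, the lower bounds for shuffling surveyed by Emmanouilidis (2026) concern specific algorithms. This leaves open how far the factor $n$ can be reduced.

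### 1.2 Problem formulation

We consider
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad n\ge2. \tag{1}$$
The goal is to output $\hat x$ such that $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$. The $f_i$ may be losses on single examples. They may also be the objectives of federated clients that take turns, as in Malinovsky et al. (2023b).

### 1.3 Ingredients and earlier work

**Variance reduction.** SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) use the recursive estimator of Nguyen et al. (2017) and reach the factor $\sqrt n$ with independent sampling. Peng et al. (2026) proved that no dimension-free bound is better, even when every $f_i$ is smooth.

**Added noise.** Noise is the standard protection against overfitting in adaptive data analysis (Dwork et al., 2015). We add it to running sums by tree aggregation (Dwork et al., 2010; Chan et al., 2011). Arora et al. (2023) used noisy versions of SPIDER for private optimization. In our method the noise serves to make samples interchangeable.

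**Resampling.** Our exchange step combines slice sampling (Neal, 2003) with the return-time identity of Kac (1947). Its cost is governed by maximal leakage (Issa et al., 2020).

**Hard instances.** We use randomly rotated chains (Woodworth and Srebro, 2016; Carmon et al., 2020) and random projections of manifolds (Baraniuk and Wakin, 2009). The idea that an iterate can record which samples produced it appears in lower bounds for privacy and generalization (Bun et al., 2014; Amir et al., 2021).

## 2 Summary of Contributions

> Up to logarithms, shuffled epochs match the with-replacement complexity when $d\le n$. They are polynomially worse when $d$ is polynomially larger than $n$.

**Table 1.** Complexity for problem (1). Here $T=L\Delta/\varepsilon^2$, in the notation of Assumption 1.

| Method | Access | Complexity | Reference |
|---|---|---|---|
| SPIDER, PAGE | with replacement | $O(n+\sqrt n\,T)$ | Fang et al. (2018); Li et al. (2021) |
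| Nastya, one node | shuffling | $O(nT)$ | Malinovsky et al. (2022) |
| Shuffled SVRG, SARAH | shuffling | $O(nT)$ | Malinovsky et al. (2023a); Medyakov et al. (2026) |
| Understudy | RR | $O\big(n+(\sqrt n+\sqrt{d\log^3n})\,T\big)$ | **Theorem 2** |
| Every method, if $d\gtrsim n\log n$ and $T\le n^{7/5}$ | any orders | $\Omega\big(\min\{\sqrt{d/\log n},n^{3/5}\}\,T\big)$ | **Corollary 4** |

- **Exact simulation.** One RR epoch reproduces the output distribution of a noisy procedure that draws up to $n/20$ independent samples. It runs out of data with probability at most $1/10$ (Theorem 1).
- **New algorithm.** Applying the simulation to SPIDER gives Understudy. To our knowledge, it is the first shuffling method to attain the factor $\sqrt n$ for non-convex sums in dimension nearly linear in $n$. It needs no bound on gradients or their variance.
- **A lower bound for all methods.** The term $\sqrt d$ cannot be removed by stepsizes, memory, additional queries or the choice of permutations (Theorem 3).

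## 3 Preliminaries

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

We write $T=L\Delta/\varepsilon^2$. Logarithms are natural unless a base is shown.

**Definition 1 (Without-replacement method).** The method runs for $E\ge1$ epochs. In each epoch it visits every index exactly once, in an order that it may choose adaptively. While visiting $i$, it may query $(f_i,\nabla f_i)$ at up to $q$ adaptively chosen points. It may use any randomness, memory and computation, and may output any point. It is an *RR method* if the orders are independent uniform permutations.

Next we describe the procedures that we can simulate.

**Definition 2 (Noisy procedure).** There are $M$ *slots*, split into consecutive batches $B_1,\dots,B_K$. Each slot $s$ draws an independent uniform index $I_s\in[n]$. For $t=1,\dots,K$ the procedure releases
$$Y_t=\sum_{s\in B_1\cup\dots\cup B_t}a_{ts}\,h_s(I_s)+\sigma Z_t,\qquad Z_t\sim\mathcal N(0,I_d)\text{ independent}. \tag{2}$$
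For $s\in B_t$, the vector $h_s(i)\in\mathbb R^d$ is computed deterministically from $Y_1,\dots,Y_{t-1}$ and queries to $f_i$, and $\|h_s(i)\|\le1$. The scalars $a_{ts}$ and $\sigma>0$ are fixed and satisfy
$$\sigma^2\ge16\log n\cdot\max_s\sum_ta_{ts}^2. \tag{3}$$

## 4 The Understudy Algorithm

The obstacle to running a noisy procedure in one epoch is that an index may be drawn twice. When this happens, we find a fresh index that could have produced the earlier releases. It takes over the earlier slots, and it also serves the new one.

Slots that share an index form a *class*, and that index is the *label* of the class. During batch $t$, define the likelihood of label $j$ for class $c$ by
$$\mathcal L_c(j)=\exp\Big(-\frac1{2\sigma^2}\sum_{t'<t}\Big\|Y_{t'}-\sum_sa_{t's}h_s(I_s)\Big\|^2\Big),$$
where $I_s=j$ for $s\in c$ and all other slots keep their labels.

**Algorithm 1: simulation of a noisy procedure in one epoch**

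1. Put the epoch's random permutation $\pi$ in a first-in, first-out queue. Start with no classes.
2. For $t=1,\dots,K$:
   - For each slot $s\in B_t$, let $u$ be the current number of classes.
     - With probability $1-u/n$, pop an index and make it the label of a new class $\{s\}$.
     - Otherwise pick a class $c$ uniformly, and let $i$ be its label. Draw $U$ uniformly from $[0,\mathcal L_c(i)]$ and push $i$ onto the queue. Pop indices until one satisfies $\mathcal L_c(j)\ge U$, pushing back those that fail. Relabel $c$ by $j$ and add $s$ to $c$.
   - Release $Y_t$ by (2), using the current labels and fresh noise.

The vectors $h_s(I_s)$ of the current labels are stored. The *cost* of a run is the number of evaluations $h_s(j)$ that it makes.

We apply Algorithm 1 to a noisy form of SPIDER. Set
$$b=\big\lceil\sqrt n+4\sqrt{d\log n}\,\log_2n\big\rceil,\quad K=\Big\lfloor\frac n{20b}\Big\rfloor,\quad\gamma=\frac{\varepsilon}{45L},\quad\sigma=\frac{4L\gamma}b\sqrt{\log n\,\log_2n}.$$
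Let $t^-$ be $t$ minus the largest power of two dividing $t$. Given $x_0$ and $g_0=\nabla f(x_0)$, use batches of size $b$ and define
$$
\begin{aligned}
x_{t+1}&=x_t-\gamma\,g_t/\|g_t\| &&(0\le t\le K),\\
Y_t&=\sum_{l=t^-+1}^{t}\frac1b\sum_{s\in B_l}\big(\nabla f_{I_s}(x_l)-\nabla f_{I_s}(x_{l-1})\big)+\sigma Z_t,\quad g_t=g_{t^-}+Y_t &&(1\le t\le K),
\end{aligned}\tag{4}
$$
with $0/0=0$. The iterates depend on the samples only through the releases, so relabeling never changes them.

**Algorithm 2: Understudy**

1. Set $x_0=0$. Repeat the following cycle $J=\lceil450T/(K+1)\rceil$ times.
   - Use one epoch to compute $g_0=\nabla f(x_0)$.
   - In the next epoch, run (4) with Algorithm 1. If the cost is about to exceed $n$, abort the cycle and keep $x_0$. Otherwise replace $x_0$ by $x_{K+1}$.
2. Pick a cycle and $t\in\{0,\dots,K\}$ uniformly. Output that cycle's $x_t$, or $0$ if the cycle was aborted.

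## 5 Warm-up: Where the Dimension Enters

This section gives intuition only. Halfway through an epoch, the iterate depends on the samples already used, and the remaining samples are exactly the others. The remaining samples are therefore biased to the extent that the iterate identifies the used ones.

A step of length $\gamma$ tolerates a gradient error of order $L\gamma$. We can thus afford noise of size $L\gamma/\sqrt d$ in each direction. One sample moves the gradient estimate by at most $L\gamma/b$, so the noise conceals it when $b\gtrsim\sqrt d$. The ordinary sampling error over $n/b$ steps requires $b\gtrsim\sqrt n$. Together these suggest $\sqrt{n+d}$ samples per step. Concealment alone only reduces the bias. Algorithm 1 turns it into an exact equality of distributions.

## 6 Theory

### 6.1 Exact simulation

**Theorem 1.** *Run Algorithm 1 to completion on a noisy procedure with $M\le n/20$.*

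1. *The releases $(Y_1,\dots,Y_K)$ have exactly the distribution in Definition 2.*
2. *The expected cost is at most $2M$. Hence the cost exceeds $n$ with probability at most $1/10$.*
3. *As long as the cost is at most $n$, the run can be carried out within one epoch with order $\pi$.*

### 6.2 Non-convex regime

**Theorem 2.** *Let Assumption 1 hold. Understudy is an RR method, and its output satisfies $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$. It uses $2J$ epochs and at most $3nJ$ gradient evaluations, where*
$$nJ=O\Big(n+\min\big\{n,\ \sqrt n+\sqrt{d\log^3n}\big\}\frac{L\Delta}{\varepsilon^2}\Big).$$

**Comparison with existing rates.** For $d\le n/\log^3n$ this is the bound of SPIDER and PAGE, with no logarithmic loss. It improves on $O(nT)$ whenever $d=o(n^2/\log^3n)$.

## 7 The Price of Shuffling in High Dimension

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $E,q\ge1$, $\ell=\log(nEq)$ and $d\ge C(n+E)\ell$. For every without-replacement method with parameters $E,q$, there is an instance on $\mathbb R^d$ satisfying Assumption 1 on which, with probability at least $1/2$,*
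$$\|\nabla f(\hat x)\|^2\ \ge\ c\,\frac{L\Delta}{nE}\,\min\big\{\sqrt{d/\ell},\ n^{3/5}\big\}.$$

The instance has $E$ stages. In each stage, component gradients contain a common direction and an individual mark. Any combination of these gradients carries the marks of the components used. The objective amplifies the marks, and a component reveals the next stage only at points that carry its own mark. Passing a stage therefore requires visiting some component twice. A large dimension prevents the method from forging marks with noise.

**Corollary 4.** *Let $\mathcal C(n,d,T)$ be the least value of $nE$ for which some without-replacement method with $q=2n$ solves every instance with probability at least $2/3$. There is an absolute constant $C'$ such that, if $n\ge C'$, $d\ge C'n\log n$ and $T\le n^{7/5}$, then*
$$n+T\min\big\{\sqrt{d/\log n},\,n^{3/5}\big\}\ \lesssim\ \mathcal C(n,d,T)\ \lesssim\ n+T\sqrt{d\log^3n}.$$
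*In particular, $\mathcal C=\tilde\Theta(n+\sqrt d\,T)$ when also $d\le n^{6/5}$.*

*Proof.* The upper bound is Theorem 2. If $E\le n$, then $\ell\le4\log n$ and Theorem 3 gives the lower bound. If $E>n$, then $nE>n^2\ge n^{3/5}T$. ∎

## 8 Limitations

The bounds in Corollary 4 differ by a factor $\log^2n$ for $d\le n^{6/5}$. We do not determine the complexity for larger $d$. For $d\ll n$ we match the with-replacement bound, but we prove no lower bound in those dimensions. Understudy stores $O(n)$ vectors and needs fresh permutations, so it does not cover Shuffle-Once. Theorem 3 does cover Shuffle-Once.

# Appendix

## A Basic Facts and Notation

**Concentration.** If $u$ is uniform on the unit sphere of $\mathbb R^D$, or $u\sim\mathcal N(0,I/D)$, then for every fixed $a$,
$$\mathbb P\big(|\langle a,u\rangle|>t\|a\|\big)\le2e^{-Dt^2/2}. \tag{5}$$

**Matrix deviation** (Vershynin, 2018, Section 9.1). Let $\Xi$ have $D$ rows and independent $\mathcal N(0,1/D)$ entries. Let $\mathcal S$ be a set with Gaussian width $w$ and radius $r$. With probability at least $1-2e^{-t^2}$,
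$$\sup_{u\in\mathcal S}\big|\|\Xi u\|-\|u\|\big|=O\big((w+tr)/\sqrt D\big). \tag{6}$$
Dudley's inequality (ibid., Section 8.1) gives $w=O\big(\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon\big)$, where $N(\epsilon)$ is the covering number of $\mathcal S$.

**A product map.** For $\theta\in\mathbb R^m$ and $S\subseteq[m]$, let
$$\psi_S(\theta)=\prod_{i\in S}\sin\theta_i\prod_{i\notin S}\cos\theta_i.$$
Then $\langle\psi(\theta),\psi(\theta')\rangle=\prod_i\cos(\theta_i-\theta_i')=\mathbb E\cos\langle\epsilon,\theta-\theta'\rangle$, where $\epsilon$ is a vector of independent random signs. Differentiating $j$ times in each argument gives
$$\|\psi\|=1,\qquad\|\mathrm D^j\psi[h,\dots,h]\|^2=\mathbb E\langle\epsilon,h\rangle^{2j}\le(2j-1)!!\,\|h\|^{2j}, \tag{7}$$
with equality for $j=1$.

**A smooth step.** Let $\mathsf s(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. Then $0\le\mathsf s'\le3/2$, and $\mathsf s'\ge1$ on $[1/3,2/3]$.

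By a *curvature* bound we mean a Lipschitz constant of the gradient.

## B Upper Bounds

### B.1 Two lemmas

**Lemma 1.** *Let $\mathcal L$ be a positive function on a finite set $\mathcal A$. Let $(i_0,i_1,\dots)$ be a random ordering of $\mathcal A$ with probability proportional to $\mathcal L(i_0)$, extended periodically. Draw $U$ uniformly from $[0,\mathcal L(i_0)]$, and let $\tau=\min\{l\ge1:\mathcal L(i_l)\ge U\}$. Then $(i_\tau,i_{\tau+1},\dots)$ has the same law as $(i_0,i_1,\dots)$, and*
$$\mathbb E\tau=|\mathcal A|\,\frac{\max_i\mathcal L(i)}{\sum_i\mathcal L(i)}.$$

*Proof.* Put $\mathcal A_u=\{i:\mathcal L(i)\ge u\}$. The variable $U$ has density $|\mathcal A_u|/\sum_i\mathcal L(i)$ on $[0,\max\mathcal L]$. Given $U=u$, the ordering is uniform among those that begin in $\mathcal A_u$. Rotation to the next element of $\mathcal A_u$ is a bijection of this set of orderings, which proves the first claim. The cyclic gaps between elements of $\mathcal A_u$ sum to $|\mathcal A|$, so $\mathbb E[\tau\mid U=u]=|\mathcal A|/|\mathcal A_u|$. Integrating over $u$ proves the second claim. ∎

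**Lemma 2.** *In a noisy procedure, fix a nonempty set $c$ of slots and the indices of all other slots. Let $p_j$ be the density of $(Y_1,\dots,Y_t)$ when every slot in $c$ has index $j$. Then $\int\max_jp_j\le2^{|c|+1}$.*

*Proof.* Let $p_0$ be the density when the terms with $s\in c$ are deleted from (2). Under $p_j$,
$$\log\frac{p_j}{p_0}=\sum_l\langle\mu_l,Z_l\rangle+\frac12\sum_l\|\mu_l\|^2,\qquad\mu_l=\frac1\sigma\sum_{s\in c}a_{ls}h_s(j).$$
Each $\mu_l$ is determined by earlier releases. By (3) and the triangle inequality, $\sum_l\|\mu_l\|^2\le\rho^2$ with $\rho=|c|/(4\sqrt{\log n})$.

Let $a=\rho^2/2+\rho\sqrt{2\log n}$. The Chernoff bound for this Gaussian martingale gives $\mathbb P_j(p_j>e^ap_0)\le1/n$. Therefore
$$\int\max_jp_j\le e^a+\sum_j\mathbb P_j(p_j>e^ap_0)\le e^a+1.$$
Note that $\frac32\rho\sqrt{2\log n}\le|c|\log2$. If $\rho\le\sqrt{2\log n}$, this gives $e^a\le2^{|c|}$. Otherwise it gives $n\le2^{|c|}$, and the trivial bound $\int\max_jp_j\le n$ suffices. ∎

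### B.2 Proof of Theorem 1

*Part 1.* Define the *list* to be the labels, in order of class creation, followed by the queue. We show that the following invariant holds after each slot and each release:

- The partition into classes is distributed as the pattern of equalities among independent uniform indices.
- The list is a uniform permutation, independent of the partition.
- Given both, the releases so far follow (2) with the current labels.

The rule for opening or joining a class is the transition rule for the equality pattern. It does not look at the list or the releases. Opening a class leaves the list unchanged. Adding a slot does not affect past releases, and a new release is drawn from the required conditional law.

It remains to consider relabeling. Condition on the partition, the chosen class $c$, the other labels and the past releases. Let $\mathcal A$ be the set of indices that do not label other classes. By the invariant and Bayes' rule, the label of $c$ followed by the queue is an ordering of $\mathcal A$ with the law in Lemma 1, for $\mathcal L=\mathcal L_c$. The algorithm applies exactly the rotation in that lemma. So the invariant is preserved. At the end, the labels of the slots are independent and uniform, which proves Part 1.

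*Part 2.* Condition on the partition, on $c$ and on the other labels. The past releases have density $|\mathcal A|^{-1}\sum_{j\in\mathcal A}p_j$. By Lemmas 1 and 2, the expected number of pops is $\int\max_{j\in\mathcal A}p_j\le2^{|c|+1}$. Each pop costs $|c|$ evaluations, and the new slot costs one more.

Each existing class is chosen with probability $1/n$. So the expected cost of a slot is at most
$$1+\frac1n\,\mathbb E\sum_c|c|\,2^{|c|+1}\ \le\ 1+\frac{4M}n\Big(1+\frac1n\Big)^M\ \le\ 2.$$
For the first inequality, write the sum as a sum over earlier slots. The class of a given slot has size $1+\mathrm{Bin}(M',1/n)$ with $M'\le M$. Markov's inequality completes Part 2.

*Part 3.* Every pop is followed by at least one evaluation, and every evaluation uses the most recently popped index. The first $n$ pops return $\pi(1),\dots,\pi(n)$. ∎

### B.3 Proof of Theorem 2

Fix a cycle and condition on its starting point. Recursion (4) is a noisy procedure with $M=Kb\le n/20$. Indeed, for $s\in B_l$ take
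$$h_s(i)=\frac{\nabla f_i(x_l)-\nabla f_i(x_{l-1})}{L\gamma},\qquad a_{ts}=\frac{L\gamma}b\,\mathbf 1\{t^-<l\le t\}.$$
Each $l$ lies in at most one interval $(t^-,t]$ of each dyadic length. Since $K\le\sqrt n/20$, it lies in at most $\log_2n$ of them, and (3) holds.

Consider the run continued to completion, and let $e_t=g_t-\nabla f(x_t)$. This is a function of the releases, so by Theorem 1 we may compute its moments under independent sampling. There, $e_t$ is a sum of $t$ martingale differences and at most $\log_2n$ noise vectors. Each martingale difference has second moment at most $L^2\gamma^2/b$. Thus
$$\mathbb E\|e_t\|\le L\gamma\sqrt{K/b}+\sigma\sqrt{d\log_2n}\le2L\gamma.$$
By smoothness,
$$f(x_{t+1})-f(x_t)+\gamma\|\nabla f(x_t)\|\le2\gamma\|e_t\|+L\gamma^2/2.$$
Multiply by the indicator that the cycle is not aborted. The right side is nonnegative, so we may drop the indicator there. Sum over steps and cycles. The function values telescope, because an aborted cycle leaves $x_0$ unchanged. If $\mathcal G$ is the event that the output cycle is not aborted, we obtain
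$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\nabla f(\hat x)\|\big]\le\frac{\Delta}{\gamma J(K+1)}+\frac92L\gamma\le\frac\varepsilon5.$$
The failure probability is therefore at most $1/10+1/5<1/3$. A cycle uses at most $3n$ gradients, and $K+1\ge\max\{1,n/(20b)\}$. ∎

## C Lower Bound

The absolute constants $C_0,\epsilon_1,\lambda,B,\epsilon_0,C_1,C$ are fixed in this order. Of these, $\epsilon_1,\lambda,\epsilon_0$ are small and the others are large. Put
$$m=\lfloor n/2\rfloor,\quad D=\lfloor d/3\rfloor,\quad k=\max\big\{m^{2/5},\,C_1m\sqrt{\ell/D}\big\},\quad A=m/k^2.$$
For large $C$ we have
$$2\le k\le\sqrt m,\qquad1\le A\le\sqrt k.$$
The variables are $x,z\in\mathbb R^D$ and $y_1,\dots,y_E\in\mathbb R^{\lceil C_1\ell\rceil}$. They fit in $\mathbb R^d$, and any remaining coordinates are ignored.

We build components with curvature $O(k)$ and initial gap $O(E)$. The gradient of their average has norm above $\epsilon_0$ wherever the last stage is incomplete.

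### C.1 Hidden data

Each stage has its own independent copy of three independent objects.

- **Marks.** The vectors $e_1,\dots,e_m\in\mathbb R^D$ are a uniformly rotated family with $\langle e_i,e_l\rangle=\mathbf 1\{i=l\}+k^{-2}$.
- **An embedding.** Let $\Phi(\theta)=\sum_{S\subseteq[m]}\psi_S(\theta)\,\xi_S$, with independent $\xi_S\sim\mathcal N(0,I_D/D)$.
- **A key.** The vector $\kappa$ is uniform on the unit sphere of $\mathbb R^{\lceil C_1\ell\rceil}$.

Call $\Phi$ *regular* if, on $\Omega=[-\frac12,\frac12]^m$ and for all unit $h$,
$$\|\Phi\|\le1.1,\quad0.9\le\|\mathrm D\Phi[h]\|\le1.1,\quad\|\mathrm D^2\Phi[h,h]\|\le2,\quad\|\mathrm D^3\Phi[h,h,h]\|\le4,$$
$$\|\Phi(\theta)-\Phi(\theta')\|\ge\tfrac18\min\{1,\|\theta-\theta'\|\}. \tag{8}$$

**Lemma 3.** *All $E$ embeddings are regular with probability at least $9/10$.*

*Proof.* Let $\mathcal S$ consist of the vectors $\mathrm D^j\psi(\theta)[h,\dots,h]$ for $0\le j\le3$ and unit $h$, and the differences $\psi(\theta)-\psi(\theta')$, with $\theta,\theta'\in\Omega$. By (7) and polarization, $\mathcal S$ has radius $O(1)$ and covering numbers $O(\sqrt m/\epsilon)^{2m}$. Its width is therefore $O(\sqrt{m\log m})$.

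Apply (6) with $t^2=2\ell$ and take a union bound over stages. For large $C$, all norms in $\mathcal S$ are preserved within $0.1$. With (7), this gives the bounds on $\Phi$ and its derivatives.

For $\|\theta-\theta'\|\le1/4$, (8) follows from Taylor's formula. For larger distances, use $\|\psi(\theta)-\psi(\theta')\|^2\ge2-2e^{-\|\theta-\theta'\|^2/2}\ge0.24^2$. ∎

For a regular embedding we can recover $\theta$ from $\Phi(\theta)$. Let
$$\delta=10^{-4},\quad\Theta=\{\theta\in[0,\delta]^m:\|\theta\|\le A\},\quad\mathcal Z=\{z:\operatorname{dist}(z,\Phi(\Theta))<10\delta\}.$$

**Lemma 4.** *Let $\Phi$ be regular. For $z\in\mathcal Z$, the function $\frac12\|z-\Phi(\cdot)\|^2$ has a unique minimizer $\hat\theta(z)$ on $\Omega$. The first two derivatives of $\hat\theta$ are $O(1)$.*

*Suppose also that $\operatorname{dist}(z,\Phi(\Theta))\le3\delta$. Then every minimizer $\theta^-$ on $\Omega\cap\{\theta_i=0\}$ satisfies $\|z-\Phi(\theta^-)\|\le1$ and*
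$$|\hat\theta_i(z)|\le2\,\big|\langle z-\Phi(\theta^-),\partial_i\Phi(\theta^-)\rangle\big|. \tag{9}$$

*Proof.* Choose $\theta^\circ\in\Theta$ with $\Phi(\theta^\circ)$ nearest to $z$. By (8), every $\theta\in\Omega$ with $\|z-\Phi(\theta)\|\le10\delta$ lies within $160\delta$ of $\theta^\circ$. This ball is interior to $\Omega$. On it $\|z-\Phi\|\le0.02$, so the Hessian of the objective is at least $0.81-0.04>1/2$. Uniqueness follows, and the implicit function theorem gives the derivative bounds.

For the second statement, setting $\theta^\circ_i$ to zero shows that $\|z-\Phi(\theta^-)\|\le5\delta$. So $\theta^-$ is in the same ball, and only the $i$th entry of the gradient can be nonzero there. Strong convexity gives (9). ∎

### C.2 Construction

Assume that all embeddings are regular. We first describe one stage, with variables $(x,z,y)$.

**Writing the marks into $z$.** Let $v=\frac km\sum_ie_i$, and let $\mathcal K$ be the cone generated by the $e_i$. For $p=\sum_i\beta_ie_i$,
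$$\|p\|^2=\|\beta\|^2+\frac{(\sum_i\beta_i)^2}{k^2},\qquad\langle v,e_i\rangle=\frac km+\frac1k,\qquad\|v\|^2\le2. \tag{10}$$
Fix a smooth radial map $\rho$ that is the identity for $\|z\|\le3$, with $\|\rho\|\le4$, $\|\mathrm D\rho\|\le1$ and $\|\mathrm D^2\rho\|=O(1)$. Define
$$\theta(p)_i=\delta\tanh(A\beta_i),\qquad t(p)=16A\big(\tfrac18-\|p-v/2\|\big),$$
$$g(p,z)=-40\,\mathsf s(t(p))-\mathsf s(3t(p)-1)\,\big\langle\rho(z),\Phi(\theta(p))\big\rangle.$$
Both step functions equal one when $\|p-v/2\|\le1/16$. We have $|g|\le45$ and $\|\nabla g\|=O(A)$, and $g$ has curvature $O(A^2)$. With $\Lambda=C_0A^2$, put
$$H(x,z)=\min_{p\in\mathcal K}\Big\{\frac\Lambda2\|x-v/2-p\|^2+g(p,z)\Big\}-\min_{p\in\mathcal K}\frac\Lambda2\|x-v/2-p\|^2.$$
For large $C_0$ the first objective is $\Lambda/2$-strongly convex in $p$. Denote the two minimizers by $p$ and $p_0$. They are $O(1)$-Lipschitz in $(x,z)$, and $\|p-p_0\|\le\|\nabla_pg\|/\Lambda\le1/100$. Moreover,
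$$|H|\le45,\qquad\nabla_xH=-\Lambda(p-p_0),\qquad\nabla_zH=\nabla_zg(p,z). \tag{11}$$
So $H$ has gradient $O(A)$ and curvature $O(A^2)=O(k)$.

**Reading the marks.** On $\mathcal Z$ define
$$\zeta(z)=\mathsf s\Big(2-\frac2{\delta^2}\big(\|z-\Phi(\hat\theta)\|^2+\operatorname{dist}(\hat\theta,\Theta)^2\big)\Big),\qquad R_i(z)=\zeta(z)\,\hat\theta_i(z).$$
These functions vanish unless $\operatorname{dist}(z,\Phi(\Theta))\le2.1\delta$, so we extend them by zero. Their values, gradients and curvatures are $O(1)$. Let $\eta=\delta/(10k)$ and
$$\chi(a,y)=\frac{a^2\langle y,\kappa\rangle}{\sqrt{a^2+\|y\|^2}}\ \text{ for }a>0,\qquad\chi(a,y)=0\ \text{ for }a\le0.$$
The first formula is homogeneous of degree two and has bounded second derivatives away from the origin. Its gradient vanishes at $a=0$. Hence $\chi$ has curvature $O(1)$. Also $|\chi|\le a_+^2$ and $\|\nabla\chi\|\le3a_+$.

**The stage functions.** Let $R=10^5$ and $\omega(x)=\mathsf s(2-\|x\|/R)$. Set
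$$
G_i=\begin{cases}-\dfrac{nk}m\Big(\omega(x/2)\langle x,e_i\rangle+\epsilon_1\chi(R_i(z)-\eta,y)\Big),&i\le m,\\[2mm]\dfrac n{n-m}\,\omega(x)H(x,z),&i>m.\end{cases}
$$
Each $G_i$ has value, gradient and curvature $O(k)$. Their average is
$$G=-\omega(x/2)\langle x,v\rangle+\omega(x)H-\epsilon_1\Psi,\qquad\Psi=\frac km\sum_{i\le m}\chi(R_i(z)-\eta,y).$$
On the support of $\zeta$ we have $\|\hat\theta\|\le2A$ and $\nabla R_i=\zeta\nabla\hat\theta_i+\hat\theta_i\nabla\zeta$. Since $\mathrm D\hat\theta$ has operator norm $O(1)$,
$$|\Psi|+\|\nabla_z\Psi\|=O(kA^2/m)=O(1). \tag{12}$$
In particular $|G|=O(1)$.

**Chaining the stages.** Let $G^j_i$ and $\kappa_j$ belong to stage $j$. Define
$$\nu(y)=\sqrt{\|y\|^2+k^{-2}},\qquad c_j=\langle y_j,\kappa_j\rangle-\tfrac12\nu(y_j),\qquad\phi_j=\tfrac\pi2\,\mathsf s(2c_j-1),\qquad\phi_0=\tfrac\pi2,$$
$$\alpha_j=\sin^2\phi_{j-1}\prod_{l=j}^E\cos^2\phi_l\qquad(1\le j\le E).$$
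Fix a nondecreasing function $W$ that vanishes on $(-\infty,0]$ and has $W'=B$ on $[1/k,1]$. We also require $W\le2B$, $W'\le B$ and curvature at most $kB$. The components are
$$F_i=\frac{\|x\|^2+\|z\|^2}2+\sum_{j=1}^E\big(\lambda\nu(y_j)-W(c_j)\big)+\sum_{j=1}^E\alpha_j\,G^j_i(x,z,y_j),$$
and $F$ is their average.

**Lemma 5.** *Each $F_i$ has curvature $O(k)$, and $F(0)-\inf F=O(E)$.*

*Proof.* The terms of the first sum act on separate blocks and have curvature $O(k)$.

For the second sum, $\alpha_j$ is the sum of $\psi_S(\phi_1,\dots,\phi_E)^2$ over sets with $\max S=j-1$, where $\max\emptyset=0$. The $\phi_j$ act on separate blocks. They have gradient and curvature $O(1)$, since they vary only where $\|y_j\|\ge1/2$. By (7), in any unit direction the first two derivatives of $(\alpha_j)_j$ have $\ell_1$ norm $O(1)$. Also $\sum_j\alpha_j\le1$. The product rule gives curvature $O(k)$.

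The bound on the gap follows from $|G|=O(1)$ and $0\le W\le2B$. ∎

### C.3 The gradient stays large

**Lemma 6.** *If $c_E<0$, then $\|\nabla F\|>\epsilon_0$.*

*Proof.* Suppose that $\|\nabla F\|\le\epsilon_0$.

*Step 1: exactly one stage is active.* In block $y=y_j$, consider the direction $u=\kappa_j-\frac34y/\nu$, which has norm at most $2$. With $\tau=\langle y,\kappa_j\rangle/\nu\le1$,
$$\partial_u\nu=\tau-\frac{3\|y\|^2}{4\nu^2}\le1,\qquad\partial_uc_j\ge1-\frac54\tau+\frac38\tau^2\ge\frac18.$$
For $a>0$, let $X=a^4/(a^2+\|y\|^2)^{3/2}$. Differentiation gives $\langle\nabla_y\chi,\kappa_j\rangle\ge X$ and $\langle\nabla_y\chi,y\rangle=X\langle y,\kappa_j\rangle$. Hence
$$\partial_u\chi(a,y)\ge X/4\ge0. \tag{13}$$
If $c_j\in[1/k,1]$, then $\partial_uF\le\lambda-B/8+O(1)$, where the last term comes from the weights $\alpha_l$. For large $B$ this contradicts $\|\nabla F\|\le\epsilon_0$.

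So every $\phi_l$ is locally constant and equals $0$ or $\pi/2$. Since $c_E<0$, exactly one weight $\alpha_j$ is locally equal to one, and the others vanish locally. For this $j$ we have $c_j<1/k$. From now on we use the data of stage $j$.

*Step 2: $p$ is close to $v/2$.* If $\|x\|\ge2R$, then $\|\nabla_xF\|\ge\|x\|-6$, which is impossible. So $\omega(x/2)=1$. By (11), the vector
$$\mathsf e=x-v-\omega(x)\Lambda(p-p_0)$$
has norm at most $\epsilon_0+45\|\nabla\omega\|\le1/100$.

Let $r=x-v/2-p_0$, and let $S$ be the set of indices with positive coefficients in $p_0$. Then $\langle r,e_i\rangle\le0$ for all $i$, with equality on $S$. Let $v'$ be the projection of $v$ onto the span of $\{e_i\}_{i\in S}$, and let $v''=v-v'$. By (10), $v'$ is a nonnegative multiple of $\sum_{i\in S}e_i$, and $\langle v'',e_i\rangle\ge0$ for all $i$, with equality on $S$. Since $x-v=r+p_0-v/2$,
$$\langle\mathsf e,r\rangle\ge\|r\|^2,\qquad\langle\mathsf e,v''\rangle\le-\|v''\|^2/2.$$
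Thus $\|r\|\le1/100$ and $\|v''\|\le2/100$.

Suppose that $t(p)\le2/3$, so that $\|p-v/2\|\ge1/16$. The direction $w=v'/2-p$ is within $1/100$ of $v/2-p$, which gives $\partial_wt\ge8A\|w\|$. We claim that $\partial_wg\le0$.

- If $t\le1/3$, the second term of $g$ has zero derivative, and the first has nonpositive derivative.
- If $1/3\le t\le2/3$, the first term has derivative at most $-320A\|w\|$. The second has derivative at most $(72\cdot4.4+4.4\delta)A\|w\|<320A\|w\|$.

Since $v'/2\in\mathcal K$, optimality of $p$ gives
$$\Lambda\langle p-p_0,w\rangle\ge\Lambda\langle r,w\rangle-\partial_wg\ge0,$$
where we used $\langle r,w\rangle=-\langle r,p\rangle\ge0$. Therefore
$$\langle\mathsf e,w\rangle\le\langle x-v,w\rangle=\big\langle r+(p_0-p)-v''/2-w,\ w\big\rangle\le\tfrac3{100}\|w\|-\|w\|^2.$$
So $\|w\|\le4/100$ and $\|p-v/2\|\le5/100<1/16$, a contradiction.

We conclude that $t(p)>2/3$. Consequently $\mathsf s(3t(p)-1)=1$, $\|p-v/2\|\le1/8$, $\|x\|\le2$ and $\theta(p)\in\Theta$.

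*Step 3: many marks are read.* Write the coefficients of $p$ as $\beta_i=\frac k{2m}+h_i$. By (10), $\|h\|\le1/8$ and $\sum_i\beta_i\ge3k/8$. Since $k^2\le m$,
$$(\beta_i-1/k)_+\le\big(h_i-\tfrac1{2k}\big)_+\le kh_i^2/2.$$
Hence $\sum_i\min\{\beta_i,1/k\}\ge k/3$. Using $A\le k$ and $\tanh t\ge3t/4$ on $[0,1]$, we get $\sum_i\theta(p)_i\ge\delta m/(4k)$.

Next, $\nabla_zF=z-\mathrm D\rho(z)^\top\Phi(\theta(p))-\epsilon_1\nabla_z\Psi$. By (12), this first gives $\|z\|\le2$, and then $\|z-\Phi(\theta(p))\|=O(\epsilon_0+\epsilon_1)$. By (8), also $\|\hat\theta(z)-\theta(p)\|=O(\epsilon_0+\epsilon_1)$. For small $\epsilon_1$ and $\epsilon_0$ it follows that $\zeta(z)=1$. Since $k\le\sqrt m$, the numbers $a_i=k(R_i(z)-\eta)_+$ satisfy
$$\frac1m\sum_ia_i\ge\frac\delta4-O(\epsilon_0+\epsilon_1)-\frac\delta{10}\ge\frac\delta{10}. \tag{14}$$

*Step 4: block $y_j$ is not stationary.* We have $\partial_uF\le\lambda\,\partial_u\nu-\epsilon_1\partial_u\Psi$ and $\partial_u\Psi\ge0$.

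If $\nu\ge8/k$, then $c_j<1/k$ gives $\tau\le5/8$, while $\|y_j\|^2/\nu^2\ge63/64$. So $\partial_uF\le-\lambda/10$.

If $\nu<8/k$, then (13) gives $\partial_u\Psi\ge\frac1m\sum_ia_i\,\varphi(a_i)$, where $\varphi(a)=a^3/\big(4(a^2+64)^{3/2}\big)$ is increasing. By (14), this is at least $c_*:=\frac\delta{20}\varphi(\frac\delta{20})$. With $\lambda=\epsilon_1c_*/2$ we get $\partial_uF\le-\lambda$.

Both cases contradict $\|\nabla F\|\le\epsilon_0$ once $\epsilon_0<\lambda/20$. ∎

### C.4 Each stage takes an epoch

**Lemma 7.** *With probability at least $1/2$ over the hidden data and the method's randomness, all embeddings are regular and the output has $c_E<0$.*

*Proof.* We compare the true oracle with a restricted one, which is defined for regular and irregular data alike. For irregular data it may return zero in place of any undefined stage function.

Consider a visit to $i$ in epoch $j$. Let $Q\subseteq[m]$ be the set of indices at most $m$ visited so far in this epoch, including the current one if $i\le m$. The restricted oracle evaluates $F_i$ and its gradient after three changes:

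- Every $c_l$ with $l\ge j$ is replaced by $-1$. This removes all stages after $j$.
- The term containing $\chi$ is deleted from stage $j$.
- In stage $j$, the cone $\mathcal K$ is replaced by the cone $\mathcal K_Q$ generated by $\{e_l\}_{l\in Q}$.

The term $\|x-v/2\|^2$ cancels in $H$. Also, $\langle v,p\rangle$ and $\|p-v/2\|$ are determined by the coefficients of $p$. So the restricted $H$ does not depend on $v$ itself. It depends only on $(e_l)_{l\in Q}$ and $(\xi_S)_{S\subseteq Q}$.

Run the method with the restricted oracle. The current query is then a function of the method's randomness, the data of earlier stages, $(e_l)_{l\in Q}$ and $(\xi_S)_{S\subseteq Q\setminus\{i\}}$. The event that a given sequence of indices has been visited is a function of the same data. So we may condition on the order without changing the conditional law of the remaining data.

For $l\in[m]\setminus Q$, let $e_l^\perp$ be the part of $e_l$ orthogonal to $\{e_{l'}\}_{l'\in Q}$. It is conditionally uniform on a sphere of radius at most $\sqrt2$, in a subspace of dimension at least $D/2$. Put $\vartheta=10\sqrt{\ell/D}$, so that $\vartheta\le10k/(C_1m)$. Call a query *good* if the following hold.

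1. $\langle y_l,\kappa_l\rangle\le\|y_l\|/4$ for all $l\ge j$.
2. If $i\le m$, then $|\langle z-\Phi(\theta^-),\partial_i\Phi(\theta^-)\rangle|\le\vartheta\|z-\Phi(\theta^-)\|$. Here $\theta^-$ is the lexicographically first minimizer of $\|z-\Phi\|$ on $\Omega\cap\{\theta_i=0\}$.
3. If $i>m$, then for all $l\in[m]\setminus Q$, both $|\langle x,e_l^\perp\rangle|\le\vartheta\|x\|$ and $|\langle\rho(z),\partial_l\Phi(\theta(p))\rangle|\le4\vartheta$. Here $p$ is the restricted minimizer, with ties broken lexicographically in its coefficients.

At a point with $\theta_l=0$, the value $\Phi(\theta)$ uses only the $\xi_S$ with $l\notin S$. The derivative $\partial_l\Phi(\theta)$ uses only those with $l\in S$, and it has law $\mathcal N(0,I/D)$. So (5) applies conditionally to every inequality above. For large $C_1$, each fails with probability at most $2e^{-10\ell}$.

There are at most $nEq$ queries, each with at most $n+E$ inequalities. The output is independent of $\kappa_E$, so the same bound applies to the event $c_E\ge0$. With Lemma 3 and a union bound, the following holds with probability at least $1/2$: all embeddings are regular, all queries are good, and the output has $c_E<0$.

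It remains to show that the two oracles agree at good queries when the embeddings are regular. Condition 1 gives $c_l<0$ for $l\ge j$, which justifies the first change. Condition 2 and (9) give $R_i(z)\le2\vartheta<\eta$ for large $C_1$, which justifies the second.

For the third change we may assume $\|x\|<2R$, since otherwise $\omega$ and $\nabla\omega$ vanish. Let $p$ be the restricted minimizer, and put $w=x-v/2-p-\nabla_pg/\Lambda$. Optimality over $\mathcal K_Q$ gives $\langle w,p\rangle=0$ and $\langle w,e_l\rangle\le0$ for $l\in Q$. So $p$ is optimal over $\mathcal K$ if $\langle w,e_l\rangle\le0$ also for $l\notin Q$. For such $l$,
$$e_l^\perp=e_l-\frac1{k^2+|Q|}\sum_{l'\in Q}e_{l'},\qquad\mu:=\langle v,e_l^\perp\rangle=\frac{k/m+1/k}{1+|Q|/k^2}\ge\max\Big\{\frac km,\ \frac k{k^2+|Q|}\Big\}.$$
Hence $\langle w,e_l\rangle\le\langle w,e_l^\perp\rangle$. The derivative of $g$ along $e_l^\perp$ has three parts:

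- The part through $t(p)$ is $O(A\mu)$, because $\langle p-v/2,e_l^\perp\rangle=-\mu/2$.
- The part through $\theta_l$ is $O(A\vartheta)$, by Condition 3.
- The part through $(\theta_{l'})_{l'\in Q}$ is $O\big(A\sqrt m/(k^2+|Q|)\big)=O(A^{3/2}\mu)$.

Since $\vartheta\le10\mu/C_1$ and $\Lambda=C_0A^2$,
$$\langle w,e_l^\perp\rangle\le2R\vartheta-\frac\mu2+O\Big(\frac{\mu}{C_0}\Big)<0$$
for large $C_0$ and $C_1$. The same argument with $g=0$ applies to $p_0$. Both restricted minimizers are therefore the true ones, and by (11) the values and gradients agree. By induction over the queries, the two runs coincide. ∎

### C.5 Proof of Theorem 3

By Lemmas 6 and 7 and averaging, there are fixed regular data for which the output has $\|\nabla F\|>\epsilon_0$ with probability at least $1/2$. Let $C_2$ bound the constants in Lemma 5, and set
$$f_i(w)=\frac{Ls^2}{C_2k}F_i(w/s),\qquad s^2=\frac{k\Delta}{LE}.$$
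These functions satisfy Assumption 1. A method for $(f_i)$ is a method for $(F_i)$ after this fixed rescaling, and we choose the data for that rescaled method. With probability at least $1/2$,
$$\|\nabla f(\hat x)\|^2\ge\frac{\epsilon_0^2}{C_2^2}\cdot\frac{L\Delta}{kE}.$$
Finally, $n/k=\Omega\big(\min\{\sqrt{d/\ell},\,n^{3/5}\}\big)$ by the definition of $k$. ∎
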